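# Locally Optimal Eigenvectors of Irregular Simplex Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local maximizers of a regular simplex tensor on the unit sphere are its $n$ generators, up to sign. We ask what remains of this structure when the weights are arbitrary positive numbers and the generators are only required to have nonpositive inner products. The answer depends on the parity of the order. In odd order, each of the $2^n-2$ chambers cut out by the generators contains exactly one unit eigenvector, and its Morse index is the same as in the regular case. In particular, there are exactly $n$ local maximizers. The chamber property characterizes the condition on the inner products. In every even order $m\ge4$, tensors of the same class can have $2^{\lfloor (n-8)/5\rfloor}$ pairwise non-parallel local maximizers, all of which attract the tensor power method. A single negative weight permits the same growth in odd order.

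## 1. Introduction

The eigenvectors of a symmetric tensor, introduced by Lim and Qi [1, 2], are the stationary points of a homogeneous polynomial on the unit sphere. A generic tensor has exponentially many complex eigenvectors [3], and Kozhasov showed that all of them can be real [4]. The associated optimization problem is NP-hard [5], so it is useful to find classes of tensors whose local maximizers can be listed.

The best understood class consists of the orthogonally decomposable (odeco) tensors. Their robust eigenvectors are their generators [6], and all their eigenvectors are explicit [7]. The topology of their landscapes was recently studied by Siu [8].

Muller, Robeva and Usevich [9] considered the tensor generated by the $n$ vertices of a regular simplex in $\mathbb R^{n-1}$. Czapliński, Raasch and Steinberg [10] analyzed its real eigenvectors. Wang [11] examined the second-order conditions, separately for odd and even orders, and found that the local maximizers are the generators, up to sign and apart from one degenerate case. Wang, Geng and Zhang [12] then determined the robust eigenvectors.

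These classifications depend on permutation symmetry, which forces the coordinates of an eigenvector to take at most three values. However, a regular simplex also has a much weaker property: its vertex vectors are pairwise obtuse. *Is the simple landscape due to the symmetry, or only to the obtuse angles?* To our knowledge, this question has not been considered. The nearest one is the proposal in [11] to attach weights to the regular simplex.

We show that obtuse angles suffice in odd order (Theorems 1 and 2). Up to rotation, this gives one family of tensors for every connected weighted graph on $n$ vertices. For cubics, all complex eigenvectors of these tensors are real. In even order the same hypothesis allows exponentially many local maximizers (Theorem 3). Thus the distinction between odd and even orders, which leaves the number of maximizing directions unchanged in [11], becomes decisive once the symmetry is removed.

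Section 2 fixes the definitions, and Section 3 rewrites the eigenvector equation on a graph. Section 4 treats stationary points and Section 5 treats local optimality. Open questions appear in Section 6, and standard auxiliary facts in the Appendix.

## 2. Background

### 2.1 Preliminaries

Throughout, $n\ge3$, $m\ge3$ and $r=m-1$. We write $\mathbf 1$ for the all-ones vector, $I$ for the identity matrix, and $J=\mathbf 1\mathbf 1^{\mathrm T}$. The $m$th outer power of $w$ is $w^{\circ m}$. For $\mathcal S=\sum_i\lambda_iw_i^{\circ m}$, the usual contractions are

$$
\mathcal Sv^m=\sum_i\lambda_i(w_i^{\mathrm T}v)^m,\qquad
\mathcal Sv^{m-1}=\sum_i\lambda_i(w_i^{\mathrm T}v)^{m-1}w_i,\qquad
\mathcal Sv^{m-2}=\sum_i\lambda_i(w_i^{\mathrm T}v)^{m-2}w_iw_i^{\mathrm T}.
$$

### 2.2 Optimization theory of tensor eigenpairs

We study the model

$$
\max_v\ \mathcal Sv^m\qquad\text{subject to}\qquad v^{\mathrm T}v=1. \tag{1}
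$$

**Definition 1.** A real unit vector $v$ is an *eigenvector* with *eigenvalue* $\alpha$ if $\mathcal Sv^{m-1}=\alpha v$.

The eigenvectors are the stationary points of (1), and $\alpha=\mathcal Sv^m$. At an eigenvector, put $M=\mathcal Sv^{m-2}$. Since $Mv=\alpha v$, the matrix $M$ preserves $v^\perp$. Up to the factor $m$, the Hessian of (1) is

$$
H=(rM-\alpha I)\big|_{v^\perp}. \tag{2}
$$

**Definition 2.** An eigenvector is *nondegenerate* if $H$ is invertible. Its *index* is the number of positive eigenvalues of $H$. It is *robust* if $\alpha>0$ and $rM/\alpha$ has spectral radius less than one on $v^\perp$.

The last operator is the derivative of the power map $v\mapsto\mathcal Sv^{m-1}/\|\mathcal Sv^{m-1}\|$ [9, Lemma 3.3]. Hence a robust eigenvector is an attracting fixed point. By (2), it is also a nondegenerate local maximizer, as observed in [12].

### 2.3 Obtuse simplex frames and tensors

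**Definition 3.** A *simplex frame* is a matrix $W=(w_1,\dots,w_n)\in\mathbb R^{(n-1)\times n}$ of rank $n-1$ with $\sum_iw_i=0$. It is *obtuse* if $w_i^{\mathrm T}w_j\le0$ for all $i\ne j$, and *strictly obtuse* if these inequalities are strict. The *simplex tensor* with weights $\lambda_i$ is

$$
\mathcal S=\sum_{i=1}^n\lambda_iw_i^{\circ m}.
$$

**Property 1.** The Gram matrices $L=W^{\mathrm T}W$ of obtuse simplex frames are exactly the Laplacians of connected weighted graphs on $n$ vertices. The edge weights are $a_{ij}=-w_i^{\mathrm T}w_j\ge0$.

Indeed, both classes consist of the positive semidefinite matrices with nonpositive off-diagonal entries and null space $\mathbb R\mathbf 1$.

**Remark 1.** We do not require $\|w_i\|=1$. Positive scale factors can be absorbed into the weights, so Definition 3 covers every simplex with the origin in its interior. The regular simplex corresponds to the complete graph with equal edge weights.

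## 3. Problem reformulation for simplex tensor eigenpairs

As in [11], we use the coordinates $u=W^{\mathrm T}v$, which identify $\mathbb R^{n-1}$ with $\mathbf 1^\perp\subset\mathbb R^n$. Put $y_i=\lambda_iu_i^r$. Then $\mathcal Sv^{m-1}=Wy$, and the eigenvector equation is equivalent to $Ly=\alpha u$, that is,

$$
\sum_{j\ne i}a_{ij}(y_i-y_j)=\alpha u_i,\qquad i=1,\dots,n. \tag{3}
$$

The hyperplanes $w_i^\perp$ divide the sphere into $2^n-2$ *chambers*

$$
\mathbb K_\sigma=\{v:\ \|v\|=1,\ \sigma_iu_i>0\text{ for all }i\},
$$

one for each nonconstant $\sigma\in\{\pm1\}^n$.

Suppose that $m$ is odd and the weights are positive. Then $y\ge0$ for every $v$, and on $\mathbb K_\sigma$ we have

$$
u_i=\sigma_i\mu_iy_i^{1/r},\qquad\text{where }\mu_i=\lambda_i^{-1/r}. \tag{4}
$$

Thus (3) is a graph analogue of the sublinear Neumann problem $-\Delta y=a(x)y^{1/r}$ with a sign-changing coefficient, studied by Bandle, Pozio and Tesei [13]; see also [14]. The sign test and the Picone identity in the next section are discrete forms of familiar tools for that problem.

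## 4. Structure of all stationary points for odd $m$

**Lemma 1.** *Let $m$ be odd, the frame obtuse, and the weights positive. Let $v$ be an eigenvector with eigenvalue $\alpha$.*

*i) The vector $v$ lies in a chamber $\mathbb K_\sigma$.*

*ii) We have $\operatorname{sgn}\alpha=-\operatorname{sgn}\sum_i\sigma_i\mu_i$.*

*iii) The vector $v$ is nondegenerate, and $H$ has the same inertia as $M|_{v^\perp}$.*

*Proof.* For i), suppose $u_i=0$. Then $y_i=0$, and (3) gives $\sum_{j\neq i}a_{ij}y_j=0$. Since $y\ge0$, both $y$ and $u$ vanish at every neighbor of $i$. Connectedness gives $u=0$, a contradiction.

For ii), multiply (3) by $y_i^{-1/r}$, sum over $i$, and use (4):

$$
\alpha\sum_i\sigma_i\mu_i=\sum_{i<j}a_{ij}(y_i-y_j)\big(y_i^{-1/r}-y_j^{-1/r}\big).
$$

If $\alpha\ne0$, then $y$ is nonconstant and the right side is negative. If $\alpha=0$, then $y$ is constant, and $\sum_i u_i=0$ gives $\sum_i\sigma_i\mu_i=0$.

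For iii), let $D=\operatorname{diag}(y_i/u_i)$, so that $M=WDW^{\mathrm T}$. Expanding edge by edge gives the Picone identity

$$
\xi^{\mathrm T}L\xi-\sum_i\frac{(Ly)_i}{y_i}\xi_i^2
=\sum_{i<j}a_{ij}y_iy_j\Big(\frac{\xi_i}{y_i}-\frac{\xi_j}{y_j}\Big)^2 .
$$

By (3), the left side is $\xi^{\mathrm T}(L-\alpha D^{-1})\xi$. Taking $\xi=DW^{\mathrm T}h$ yields

$$
\|Mh\|^2-\alpha\,h^{\mathrm T}Mh
=\sum_{i<j}a_{ij}y_iy_j\Big(\frac{w_i^{\mathrm T}h}{u_i}-\frac{w_j^{\mathrm T}h}{u_j}\Big)^2 .
$$

By connectedness, the right side is positive unless $h$ is a multiple of $v$. Every eigenvalue $\nu$ of $M|_{v^\perp}$ therefore satisfies $\nu(\nu-\alpha)>0$, and so

$$
\nu(r\nu-\alpha)=(r-1)\nu^2+\nu(\nu-\alpha)>0 .
$$

Thus the corresponding eigenvalue $r\nu-\alpha$ of $H$ is nonzero and has the sign of $\nu$. ∎

**Theorem 1.** *Let $m$ be odd. For a simplex frame, the following are equivalent.*

*i) The frame is obtuse.*

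*ii) For all positive weights, every chamber contains an eigenvector.*

*iii) For all positive weights, there are exactly $2^n-2$ eigenvectors, one in each chamber.*

*When $m=3$, they are also equivalent to:*

*iv) For all positive weights, every nonzero complex $v$ satisfying $\mathcal Sv^2=\alpha v$ for some $\alpha\in\mathbb C$ is a multiple of a real vector.*

*Proof.* **i) implies iii).** Let the rows of $U$ be an orthonormal basis of $\mathbf 1^\perp$. For $0\le t\le1$, put

$$
L_t=(1-t)(I-J/n)+tL,\qquad W_t=UL_t^{1/2},\qquad \lambda_i(t)=1-t+t\lambda_i .
$$

Each $W_t$ is an obtuse simplex frame with Gram matrix $L_t$. The frame $W_1$ agrees with $W$ up to an orthogonal map.

The set of pairs $(t,v)$ such that $v$ is an eigenvector at time $t$ is compact. By Lemma 1 iii) and the implicit function theorem, it is a finite covering of $[0,1]$. By Lemma 1 i), the sign pattern is constant on each sheet. It therefore suffices to count at $t=0$, which is the regular case of [10, 11].

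At $t=0$, equation (3) says that $u_i^r-\alpha u_i$ does not depend on $i$. Since $r$ is even, strict convexity allows at most two values of $u_i$. The constraints $\mathbf 1^{\mathrm T}u=0$ and $\|u\|=1$ then determine exactly one vector for each nonconstant sign pattern. Conversely, each such two-valued vector satisfies $y=\alpha u+\beta\mathbf 1$ for some $\alpha,\beta$, and so solves (3).

**iii) implies ii)** is immediate.

**ii) implies i).** Fix $i$ and consider the chamber in which only $u_i$ is positive. On its closure we still have $u_i>0$, because $\sum_ju_j=0$ and $u\ne0$. Set $\lambda_i=1$ and let the other weights tend to zero. A limit point $v$ of eigenvectors in this chamber satisfies $u_i^rw_i=\alpha v$. Hence $v=w_i/\|w_i\|$. Since $v$ lies in the closure of the chamber, $w_j^{\mathrm T}w_i\le0$ for all $j\ne i$.

**i) implies iv).** The equation $\mathcal Sv^2=\alpha v$ defines $n-1$ quadrics in the projective space $\mathbb{CP}^{n-1}$ with coordinates $[v:\alpha]$. By iii), it has $2^{n-1}-1$ real solutions with $v\ne0$, in addition to $[0:1]$. The Jacobian $(2M-\alpha I,\,-v)$ has full rank at the former by Lemma 1 iii), and clearly also at the latter. So there are $2^{n-1}$ isolated solutions, and Lemma A2 excludes any others.

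**iv) implies i).** Suppose $w_1^{\mathrm T}w_2>0$. In suitable orthonormal coordinates, $w_1$ and $w_2$ are positive multiples of $(1,0,\dots,0)$ and $(a,1,0,\dots,0)$, with $a>0$. Consider the cubic

$$
v_1^3+\varepsilon^2(av_1+v_2)^3 .
$$

In the chart $v_2=1$ we have $\alpha=\varepsilon^2(av_1+1)^2$, and the remaining equations are

$$
v_1^2+\varepsilon^2(av_1+1)^2(a-v_1)=0,\qquad \alpha v_j=0\quad(j\ge3).
$$

For small $\varepsilon>0$, the first has a simple nonreal root $v_1=\varepsilon\sqrt{-a}+O(\varepsilon^2)$. There $\alpha\ne0$, so setting $v_j=0$ for $j\ge3$ gives a nonsingular nonreal solution. It persists when the other weights are made slightly positive, contradicting iv). ∎

## 5. Structure of the locally optimal points

### 5.1 Odd $m$ case

**Theorem 2.** *Let $m$ be odd, the frame obtuse, and the weights positive. If $\sigma$ has $k$ positive entries, then the eigenvector in $\mathbb K_\sigma$ has index $k-1$.*

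*Consequently, (1) has exactly $n$ local maximizers $v^{(1)},\dots,v^{(n)}$, where $v^{(i)}$ has positive inner product with $w_i$ and negative inner product with every other generator. Their negatives are the local minimizers, and all other eigenvectors are saddle points.*

*Proof.* By Lemma 1 iii), it suffices to find the inertia of $M|_{v^\perp}$. Under $\xi=W^{\mathrm T}h$, the form $h^{\mathrm T}Mh$ is the restriction of $\xi^{\mathrm T}D\xi$ to $\mathbf 1^\perp$. The diagonal matrix $D$ has $k$ positive and $n-k$ negative entries.

Suppose $\alpha=0$. The zero-sum vectors supported on the positive entries form a positive definite subspace of dimension $k-1$. Likewise, there is a negative definite subspace of dimension $n-k-1$. Since $Mv=0$ and $\dim v^\perp=n-2$, the index is $k-1$.

Suppose $\alpha\ne0$. Then $y$ is nonconstant, and

$$
\alpha\,\mathbf 1^{\mathrm T}D^{-1}\mathbf 1=\sum_i\frac{(Ly)_i}{y_i}=-\sum_{i<j}a_{ij}\frac{(y_i-y_j)^2}{y_iy_j}<0 .
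$$

Hence there is a $D$-orthogonal decomposition

$$
\mathbb R^n=W^{\mathrm T}(v^\perp)\oplus\mathbb Ru\oplus\mathbb RD^{-1}\mathbf 1 .
$$

The form takes the value $\alpha$ on $u$, and a value of the opposite sign on $D^{-1}\mathbf 1$. The first summand therefore has $k-1$ positive and $n-k-1$ negative directions. ∎

In particular, there are at most $n$ robust eigenvectors. By Lemma 1 ii), the value $\alpha_i=\mathcal S(v^{(i)})^m$ is positive exactly when $\mu_i<\sum_{j\ne i}\mu_j$, which fails for at most one $i$. These maximizers can be found by a convexifying substitution of the kind discussed in [15].

**Corollary 1.** *In the setting of Theorem 2, suppose $\alpha_i>0$, and let $\theta=r/m$. The program*

$$
\min_{\rho\ge0}\ E(\rho)=\sum_{j<l}a_{jl}(\rho_j^\theta-\rho_l^\theta)^2
\qquad\text{subject to}\qquad \mu_i\rho_i-\sum_{j\ne i}\mu_j\rho_j=1
$$

*is convex and has a unique solution $\rho$. The vector $\sum_j\rho_j^\theta w_j$ is a positive multiple of $v^{(i)}$. Thus model (1) is solved globally by at most $n$ convex programs.*

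*Proof.* Convexity follows from Lemma A4. Let $\sigma$ be the sign pattern of $v^{(i)}$. For $\rho>0$, put $y_j=\rho_j^\theta$ and define $u$ by (4). The constraint becomes $u^{\mathrm T}y=1$, and

$$
\partial E/\partial\rho_j=2\theta\,(Ly)_j\,y_j^{-1/r}.
$$

The Lagrange condition is therefore $Ly=\beta u$, with $\beta=y^{\mathrm T}Ly$. A constant $y$ is infeasible because $\sum_j\sigma_j\mu_j<0$, so $\beta>0$.

By (3), the positive feasible stationary points correspond, through $\tilde v=Wy/\beta$, to the eigenvectors in $\mathbb K_\sigma$ rescaled so that $\mathcal S\tilde v^m=1$. There is exactly one such point, and it is a minimizer by convexity. If there were another minimizer, their midpoint would be a second positive stationary point. Finally, the global maximum of (1) is positive, so it is attained at one of these $v^{(i)}$. ∎

### 5.2 Even $m$ case: location of the local maximizers

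For even $m$, the vector $y$ changes sign and the proof of Lemma 1 fails. Obtuseness still confines the local maximizers to caps around the generators, whose size does not depend on $n$ or on the weights.

**Lemma 2.** *Let $m$ be even, the frame obtuse, and the weights positive. For every local maximizer $v$ of (1), there is an $i$ with $\sin^2\angle(v,w_i)\le1/(m-2)$.*

*Proof.* Let $e_i=w_i/\|w_i\|$ and $c_i=e_i^{\mathrm T}v$. The Gram matrix of the $e_i$ is $I-A$, where $A$ has nonnegative entries. Since $I-A\succeq0$, we have $-x^{\mathrm T}Ax\le|x|^{\mathrm T}A|x|\le\|x\|^2$, where $|x|$ is taken entrywise. Thus $I-A\preceq2I$, and $\sum_ic_i^2\le2$.

Since $\alpha>0$, we may write $M/\alpha=\sum_id_ie_ie_i^{\mathrm T}$ with $d_i\ge0$. Then $\sum_id_ic_i^2=1$, so some $d_i\ge1/2$. The condition $H\preceq0$ gives

$$
\tfrac12e_ie_i^{\mathrm T}\preceq M/\alpha\preceq K:=vv^{\mathrm T}+\tfrac1r(I-vv^{\mathrm T}).
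$$

Therefore $2\ge e_i^{\mathrm T}K^{-1}e_i=1+(m-2)(1-c_i^2)$. ∎

The number of local maximizers can nevertheless be exponential. We first construct a polynomial with many local maximizers and only one quartic monomial. We then obtain it as a scaling limit of model (1).

### 5.3 Even $m$ case: a polynomial with many local maximizers

Iterating a two-to-one map is a standard way to produce many oscillations; see, for example, [16]. Here the map must be encoded so that all quartic terms but one cancel. The last step of the proof uses the representation of certain cubics as limits of five cubes, as in [17].

**Lemma 3.** *Let $k\ge1$ and $N\ge5k+2$. There is a polynomial*

$$
P(x,z)=-x^4+\sum_{i=1}^N\ell_i(x,z)^3+P_2(x,z),\qquad (x,z)\in\mathbb R\times\mathbb R^{5k+1}, \tag{5}
$$

*with at least $2^k$ nondegenerate local maximizers. Here $\deg P_2\le2$, the $\ell_i$ are linear forms, and $z\mapsto(\ell_i(0,z))_{i}$ is injective.*

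*Proof.* **Step 1: one block.** Define

$$
\Gamma_0=-h(s^2+t^2)+s(h+1-x^2)+2tx-1-(h-1-x^2)^2 .
$$

For $h>0$, completing squares gives

$$
\Gamma_0=-h\Big(s-\frac{h+1-x^2}{2h}\Big)^2-h\Big(t-\frac xh\Big)^2-\Big(1-\frac1{4h}\Big)(h-1-x^2)^2 . \tag{6}
$$

For $\delta>0$, put

$$
\Gamma(x;s,t,h,p,q)=\Gamma_0+\delta\big[(s^2+t^2-s)^2-2(p-st)^2-(q-t^2)^2\big].
$$

Its homogeneous parts of degrees four and three are

$$
-x^4+\delta s^4 \tag{7}
$$

and

$$
x^2(2h-s)-(h+2\delta s)(s^2+t^2)+4\delta pst+2\delta qt^2 . \tag{8}
$$

Consider the curve $\phi(x)=(s,t,h,p,q)$ given by

$$
h=1+x^2,\qquad s=1/h,\qquad t=x/h,\qquad p=st,\qquad q=t^2 .
$$

On this curve $s^2+t^2=s$. Hence, by (6), $\Gamma$ and its gradient vanish at $(x;\phi(x))$.

Also by (6), the Hessian of $\Gamma_0$ in $(s,t,h)$ is negative definite there. Fix $\delta$ so small that this remains true for $\Gamma_0+\delta(s^2+t^2-s)^2$ whenever $|x|\le1$. The other two squares then make the Hessian of $\Gamma$ negative definite in $(s,t,h,p,q)$. The tangent to a curve of stationary points lies in the null space of the full Hessian. So for $|x|\le1$, the full Hessian of $\Gamma$ at $(x;\phi(x))$ is negative semidefinite, with null space spanned by $(1;\phi'(x))$.

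**Step 2: a chain of blocks.** Take variables $x_0=x$, $z_*$, and $z_l=(s_l,t_l,h_l,p_l,q_l)$ for $1\le l\le k$. Write $x_l=4s_l-3$ and $\kappa=\delta/256$, and define

$$
\widehat P=\sum_{l=1}^k\kappa^{l-1}\Gamma(x_{l-1};z_l)-\kappa^k(z_*-x_k^2)^2-x_k^2 . \tag{9}
$$

By (7), the $l$th block contributes $\kappa^{l-1}\delta s_l^4$, and the next term of (9) contributes $-256\kappa^ls_l^4$. These cancel, so the quartic part of $\widehat P$ is $-x^4$.

If $z_l=\phi(x_{l-1})$, then $x_l=\tau(x_{l-1})$, where

$$
\tau(x)=\frac4{1+x^2}-3 .
$$

This map sends each of $(-1,0)$ and $(0,1)$ diffeomorphically onto $(-1,1)$. Hence there are $2^k$ orbits $x_0,\dots,x_k$ in $(-1,1)$ with $x_k=0$ and $\tau'(x_l)\ne0$ for $l<k$. For each orbit, take $z_l=\phi(x_{l-1})$ and $z_*=0$.

At such a point, every term of (9) has zero gradient and negative semidefinite Hessian. A null vector of the total Hessian, whose components we mark by dots, must therefore satisfy

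$$
\dot z_*=0,\qquad \dot x_k=0,\qquad \dot z_l=\phi'(x_{l-1})\,\dot x_{l-1}\quad(1\le l\le k).
$$

The last equations imply $\dot x_l=\tau'(x_{l-1})\dot x_{l-1}$. So every $\dot x_l$ vanishes, and then so does the whole vector. Thus all $2^k$ points are nondegenerate local maximizers.

**Step 3: the number of cubes.** By (8) and (9), the cubic part of $\widehat P$ has the form

$$
x^2g+\sum_{l=1}^k\big(s_l^2g_l+s_lt_lg_l'+t_l^2g_l''\big),
$$

where $g,g_l,g_l',g_l''$ are linear forms. The first term is the limit of $((x+\varepsilon g)^3-x^3)/(3\varepsilon)$ as $\varepsilon\to0$.

For the other terms, let $c_j=(-1)^j\binom4j$, so that $\sum_{j=0}^4c_j(s+jt)^3=0$. The squares $(s+jt)^2$ span the quadratic forms in $s,t$. Each summand can therefore be written, with suitable linear forms $\psi_j$, as

$$
\sum_{j=0}^43c_j(s_l+jt_l)^2\psi_j=\lim_{\varepsilon\to0}\frac1\varepsilon\sum_{j=0}^4c_j(s_l+jt_l+\varepsilon\psi_j)^3 .
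$$

Real coefficients can be absorbed into cubes, so the cubic part is a limit of sums of $5k+2$ cubes. Replace it by a sufficiently close such sum, and append zero forms to obtain $N$ of them. Since $N\ge5k+1$, a further small perturbation makes $z\mapsto(\ell_i(0,z))_i$ injective. The $2^k$ maximizers survive by Lemma A1. ∎

### 5.4 Even $m$ case: realization by an obtuse frame

The next lemma holds for both parities. Parity affects only the sign of one weight.

**Lemma 4.** *Let $m\ge3$, and let $P$, $N$, $k$ be as in Lemma 3. There is a basis $w_1,\dots,w_{N+5}$ of $\mathbb R^{N+5}$ with pairwise negative inner products, and there are weights, such that $\sum_i\lambda_iw_i^{\circ m}$ has at least $2^k$ pairwise non-parallel robust eigenvectors. The weight $\lambda_2$ has sign $(-1)^m$, and all other weights are positive.*

*Proof.* We fix a sum of powers and then choose the inner product.

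**Step 1: parameters.** Put $d=N+3$, $a=r^{-1/2}$ and $R=2d/a$. Append to (5) three forms $\ell,\ell,-2^{1/3}\ell$, whose cubes cancel. Choose $\ell$ so that $\sum_{i=1}^d\ell_i=-Rx$. Write

$$
(\ell_1,\dots,\ell_d)^{\mathrm T}=\zeta x+Az .
$$

Then $A$ is injective, $\mathbf 1^{\mathrm T}A=0$ and $\mathbf 1^{\mathrm T}\zeta=-R$.

Let $\Pi$ be the orthogonal projector onto $\mathbb V=(\operatorname{range}A)^\perp$, a space that contains $\mathbf 1$. For $\omega\ge0$, set

$$
G=I-\frac{J}{2d}-\omega\Pi,\qquad b=(I-G/r)\mathbf 1,\qquad c=(I-G)\zeta .
$$

At $\omega=0$ we have $b=(1-\frac1{2r})\mathbf 1$ and $ac=-\mathbf 1$. We may therefore fix a small $\omega>0$ such that

$$
G\succ0,\qquad G_{ij}<0\ \ (i\ne j),\qquad \pm b_i+ac_i<0\ \ \text{for all }i. \tag{10}
$$

The matrix $B=G^{-1}-I$ vanishes on the range of $A$ and is positive definite on $\mathbb V$.

**Step 2: the objective.** On the space with coordinates $(t,x,u)\in\mathbb R^2\times\mathbb R^d$, consider

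$$
f_\varepsilon=\frac12(t+ax)^m+\frac{(-1)^m}2(-t+ax)^m+\frac\varepsilon r\sum_{i=1}^du_i^m . \tag{11}
$$

Work in the chart $t=1$, and write $u=\mathbf 1+\xi$. The function $\Psi_\varepsilon=f_\varepsilon^{2/m}$ is analytic in $(\varepsilon,x,\xi)$ near the origin. The binomial expansion gives

$$
\Psi_0=1+x^2-\gamma x^4+O(x^6),\qquad \gamma=\frac{m(m-2)}{6r}>0 .
$$

Up to terms of degree at least four in $(x,\xi)$, the coefficient of $\varepsilon$ in $\Psi_\varepsilon$ is

$$
\Big(1-\frac{m-2}2x^2\Big)\Big(\frac{2d}{mr}+\frac2r\mathbf 1^{\mathrm T}\xi+\|\xi\|^2+\frac{m-2}3\sum_i\xi_i^3\Big).
$$

Let $T_\varepsilon$ be the Taylor polynomial of degree two of $\Psi_\varepsilon$ in $(x,\xi)$. With $\varrho=\|(x,\xi)\|$, we obtain

$$
T_\varepsilon=1+x^2+\varepsilon\Big[\frac{2d}{mr}\Big(1-\frac{m-2}2x^2\Big)+\frac2r\mathbf 1^{\mathrm T}\xi+\|\xi\|^2\Big]+O(\varepsilon^2), \tag{12}
$$

$$
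\Psi_\varepsilon-T_\varepsilon=-\gamma x^4+\frac{(m-2)\varepsilon}3\Big[\sum_i\xi_i^3-\frac3rx^2\,\mathbf 1^{\mathrm T}\xi\Big]+O(x^6+\varepsilon\varrho^4+\varepsilon^2\varrho^3). \tag{13}
$$

**Step 3: the scaling limit.** For $\varepsilon>0$, put $\eta=(m-2)\varepsilon/(3\gamma)$. Make the invertible linear substitution

$$
x=\eta X,\qquad \xi=\eta(\zeta X+AZ)+\eta^{3/2}Y,\qquad Y\in\mathbb V .
$$

Then (13) becomes

$$
\frac{\Psi_\varepsilon-T_\varepsilon}{\gamma\eta^4}=-X^4+\sum_i\ell_i(X,Z)^3+\frac{3R}rX^3+O(\eta^{1/2}). \tag{14}
$$

By analyticity, the estimate holds together with all derivatives on compact sets of $(X,Z,Y)$.

The translate $\widetilde P(X,Z)=P(X-\frac{3R}{4r},Z)$ equals the polynomial on the right of (14) plus a polynomial $\widetilde P_2$ of degree at most two. Define a quadratic polynomial in $(x,\xi)$ by

$$
Q_\varepsilon=T_\varepsilon+\varepsilon(\xi-\zeta x)^{\mathrm T}B(\xi-\zeta x)-\gamma\eta^4\widetilde P_2(X,Z). \tag{15}
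$$

The middle term equals $\varepsilon\eta^3Y^{\mathrm T}BY$. In the scaled variables $Q_\varepsilon\to1$, so

$$
\frac1{\gamma\eta^4}\Big(\frac{\Psi_\varepsilon}{Q_\varepsilon}-1\Big)\longrightarrow\widetilde P(X,Z)-\frac3{m-2}Y^{\mathrm T}BY
$$

in $C^2$ on compact sets. The limit has at least $2^k$ nondegenerate local maximizers. By Lemma A1, so does $\Psi_\varepsilon/Q_\varepsilon$ for small $\varepsilon$, and they lie within $O(\varepsilon)$ of $(x,\xi)=(0,0)$.

**Step 4: the angles.** Homogenize $Q_\varepsilon$ to a quadratic form in $(t,x,u)$, using $\xi=u-t\mathbf 1$. Since $\eta X$ and $\eta Z$ are fixed linear functions of $(x,\xi)$, the last term of (15) has coefficients $O(\varepsilon^2)$. By (12) and (15), the terms of order $\varepsilon$ that involve $u$ are

$$
\varepsilon\Big[\frac2rt\,\mathbf 1^{\mathrm T}u+u^{\mathrm T}G^{-1}u-2t\,u^{\mathrm T}G^{-1}\mathbf 1-2x\,u^{\mathrm T}B\zeta\Big]
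=\varepsilon\big[u^{\mathrm T}G^{-1}u-2u^{\mathrm T}G^{-1}(bt+cx)\big].
$$

With $F=(b,c)\in\mathbb R^{d\times2}$, the matrix of the form is therefore

$$
\mathbf Q=\begin{pmatrix}I_2+O(\varepsilon)&-\varepsilon F^{\mathrm T}G^{-1}+O(\varepsilon^2)\\-\varepsilon G^{-1}F+O(\varepsilon^2)&\varepsilon G^{-1}+O(\varepsilon^2)\end{pmatrix}.
$$

For small $\varepsilon$, the lower right block is positive definite and its Schur complement is $I_2+O(\varepsilon)$. Hence $\mathbf Q\succ0$, and block inversion gives

$$
\mathbf Q^{-1}=\begin{pmatrix}I_2+O(\varepsilon)&F^{\mathrm T}+O(\varepsilon)\\F+O(\varepsilon)&\varepsilon^{-1}G+O(1)\end{pmatrix}.
$$

Set $v=\mathbf Q^{1/2}(t,x,u)^{\mathrm T}$. Write the independent linear forms $t+ax,\ -t+ax,\ u_1,\dots,u_d$, in this order, as $w_i^{\mathrm T}v$. Two forms with coefficient vectors $g,g'$ give vectors with inner product $g^{\mathrm T}\mathbf Q^{-1}g'$. The inner products between distinct $w_i$ are thus

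$$
a^2-1+O(\varepsilon),\qquad \pm b_i+ac_i+O(\varepsilon),\qquad \varepsilon^{-1}G_{ij}+O(1).
$$

All of them are negative for small $\varepsilon$, by (10) and $a<1$.

**Step 5: robustness.** Take the weights from (11). In our chart,

$$
\mathcal Sv^m/\|v\|^m=(\Psi_\varepsilon/Q_\varepsilon)^{m/2}.
$$

Step 3 therefore gives $2^k$ nondegenerate local maximizers of (1). They lie in the hemisphere $t>0$, so no two are parallel.

At each of them, every summand of (11) is positive. Hence $\alpha>0$ and $\lambda_i(w_i^{\mathrm T}v)^{m-2}>0$ for all $i$, which gives $M\succ0$. Together with $H\prec0$, this places the spectrum of $rM/\alpha$ on $v^\perp$ in $(0,1)$. ∎

**Theorem 3.** *Let $m\ge3$ and $n\ge13$. In each of the following cases, there is a simplex tensor of order $m$ with $n$ generators and at least*

$$
2^{\lfloor(n-8)/5\rfloor}
$$

*pairwise non-parallel robust eigenvectors:*

*i) $m$ is even, the frame is strictly obtuse, and all weights are positive;*

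*ii) $m$ is odd, the frame is strictly obtuse, and all weights but one are positive;*

*iii) $m$ is odd, all weights are positive, and the frame is not required to be obtuse.*

*Proof.* Apply Lemmas 3 and 4 with $k=\lfloor(n-8)/5\rfloor$ and $N=n-6$. This gives a basis $w_1,\dots,w_{n-1}$ of $\mathbb R^{n-1}$. Let $C$ be its Gram matrix.

For i) and ii), Lemma A3 shows that $\beta=C^{-1}\mathbf 1$ has positive entries. Put $w_n=-\sum_{i<n}\beta_iw_i$. Then $w_n^{\mathrm T}w_i=-1$ for all $i<n$, so $\beta_1w_1,\dots,\beta_{n-1}w_{n-1},w_n$ is a strictly obtuse simplex frame. Give it the weights $\lambda_i\beta_i^{-m}$ for $i<n$ and a small weight $\lambda_n>0$. The eigenvectors persist by Lemma A1, and they remain robust by continuity of the spectrum.

For iii), replace $(w_2,\lambda_2)$ by $(-w_2,-\lambda_2)$, which does not change the tensor. Then adjoin $w_n=-\sum_{i<n}w_i$ with a small positive weight. ∎

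Omitting the last generator gives a statement that does not involve simplices.

**Corollary 2.** *For $m\ge3$ and $d\ge12$, there are linearly independent vectors $w_1,\dots,w_d\in\mathbb R^d$ such that $\sum_iw_i^{\circ m}$ has at least $2^{\lfloor(d-7)/5\rfloor}$ pairwise non-parallel robust eigenvectors.*

For orthogonal vectors this number is $d$ [6].

**Remark 2.** Cases ii) and iii) show that neither positivity of the weights nor obtuseness can be dropped from Theorem 2, and case i) shows the same for parity. Each example persists on an open set of frames and weights.

A generic symmetric tensor of order $m$ on $\mathbb R^{n-1}$ has $((m-1)^{n-1}-1)/(m-2)$ complex eigenlines [3], and nondegenerate eigenvectors survive perturbation. For each fixed even $m$, the largest number of nondegenerate local maximizers of an obtuse simplex tensor with positive weights is therefore $2^{\Theta(n)}$. For odd $m$, the number is always $n$.

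## 6. Future Work

1. The exponent $1/5$ in Theorem 3 comes from the size of one block in Lemma 3. We do not know the optimal exponent, or whether it grows with $m$.

2. The maximizers in Lemma 4 lie very close together and have nearly equal values. Lemma 2 shows that some clustering is unavoidable. How many local maximizers can be separated by a fixed angle?

3. By Property 1, one can ask which graphs keep the number of local maximizers polynomial in $n$ for even $m$ and all positive weights. Trees and cycles are natural first cases.

## 7. Appendix

**Lemma A1.** *Suppose that $g$ has a nondegenerate local maximizer $x$, and that $g_\varepsilon\to g$ in $C^2$ near $x$. Then, for small $\varepsilon$, the function $g_\varepsilon$ has a nondegenerate local maximizer $x_\varepsilon$, with $x_\varepsilon\to x$.*

*Proof.* On a small closed ball around $x$, the Hessian of $g$ is negative definite and $g(x)$ exceeds all boundary values. Both properties pass to $g_\varepsilon$. ∎

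**Lemma A2** (Bézout inequality [18, §12.3]). *The common zero set in complex projective space of forms of degrees $d_1,\dots,d_s$ has at most $d_1\cdots d_s$ irreducible components.*

**Lemma A3.** *If $C$ is positive definite with nonpositive off-diagonal entries, then $\beta=C^{-1}\mathbf 1$ has positive entries.*

*Proof.* Split $\beta=\beta_+-\beta_-$ into its positive and negative parts. Then

$$
0\le\beta_-^{\mathrm T}\mathbf 1=\beta_-^{\mathrm T}C\beta_+-\beta_-^{\mathrm T}C\beta_-\le-\beta_-^{\mathrm T}C\beta_-,
$$

so $\beta_-=0$. The $i$th equation of $C\beta=\mathbf 1$ now gives $C_{ii}\beta_i\ge1$. ∎

**Lemma A4.** *For $1/2\le\theta<1$, the function $(s^\theta-t^\theta)^2$ is convex on $s,t\ge0$.*

*Proof.* For $x>0$, the function $g(x)=|x^\theta-1|^{1/\theta}$ has the increasing derivative $\operatorname{sgn}(x-1)\,|1-x^{-\theta}|^{1/\theta-1}$. Its perspective $t\,g(s/t)=|s^\theta-t^\theta|^{1/\theta}$ is therefore convex and nonnegative. Raise it to the power $2\theta\ge1$ and extend to the boundary by continuity. ∎
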